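# THE LAGRANGE MULTIPLIER AND THE FREE BOUNDARY IN POISSON CONTROL SUBJECT TO A POINTWISE CONSTRAINT ON THE GRADIENT OF THE STATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed control of the Poisson equation with smooth data, bounded controls, and the constraint $|\nabla y|\le1$ is considered. The multiplier of the gradient constraint, a priori a measure, is analyzed in regions where the control bounds are inactive. In every dimension it is smooth along each gradient line in the interior of the active set that meets a smooth part of the free boundary transversally, and it puts no mass on that part. In the plane, if both ends of the line are merely Lipschitz and transversal, the multiplier is in $L^r$ near the line for some $r>2$. If it is also bounded away from zero near the ends, the free boundary is $C^\infty$ there. For smooth planar active sets inside the domain whose boundary curvature has only zeros of finite order, the multiplier is absolutely continuous, and it is bounded under a generic condition on the boundary curve. Explicit examples show that, for $C^\infty$ data and a $C^\infty$ active set, it can nevertheless have a singular part in the interior of the active set.

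**Key words.** free boundary regularity, gradient constraints, Lagrange multiplier, Moreau–Yosida regularization, PDE-constrained optimization, transport rays

**AMS subject classifications.** 49K20, 49N60, 35R35, 35J40

## 1. Introduction

Lagrange multipliers for pointwise state constraints in elliptic optimal control are, in general, measures. Their existence goes back to [7] for the constraint $y\le\psi$ and to [8] for $|\nabla y|\le\psi$.

For zero-order constraints much more is known. Bergounioux and Kunisch [3] proved that, for a sufficiently regular active set, the multiplier is an $L^2$-function in the interior of this set plus a measure on its boundary. The free boundary point of view is also the basis of the level set method in [15], and further regularity was obtained in [9].

For gradient constraints we know of no corresponding result in more than one dimension. Hintermüller and Kunisch [14, section 4] computed both kinds of multipliers. They recovered the structure of [3] in the zero-order case, but found the gradient multiplier to be rough inside a smooth active set, and suggested that interior regularity is lacking in their example. Later work gives some fractional differentiability of the adjoint state [20] and higher regularity in one dimension [4], where the extension to higher dimensions is posed as a question.

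In the present paper we determine what governs the regularity of the gradient multiplier. We treat the Laplacian with smooth data and a constant gradient bound, in regions where the control bounds are inactive. The interior of the active set is ruled by straight gradient lines, called rays. A surface density on the free boundary arises as in [3], but here it is transported along the rays into the interior. Interior regularity therefore depends on how the rays meet the free boundary.

1. In any dimension, one smooth transversal end makes the multiplier smooth along the whole ray, with no boundary measure at that end (Theorem 3.1).
2. In the plane, two Lipschitz transversal ends give $L^r$-regularity for some $r>2$. Under uniform strict complementarity the free boundary is then $C^\infty$ at both ends (Theorem 4.1).
3. For a smooth planar active set inside the domain whose boundary curvature vanishes to order at most $m$, the whole multiplier lies in $L^r$ for $r<1+1/(m+1)$. For generic boundary curves it is bounded (Theorem 4.2), and the Moreau–Yosida multipliers then converge in $L^2$ (Corollary 4.1).
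4. The exponent in item 3 is sharp for odd $m$. For general $C^\infty$ active sets, singular parts occur in the interior in every dimension $d\ge2$ (Corollary 5.1).

Thus the interior regularity of [3] does fail for gradient constraints. For smooth planar active sets of generic shape, however, the gradient multiplier is better behaved than the zero-order one. Genericity refers to curves, and we do not prove that the geometric hypotheses hold for typical data. Nor do we claim that they hold in the test problem of [14], which has active control bounds.

Integration along rays is borrowed from the second-order theory of elastoplastic torsion and optimal transport [5, 11]. Our problem is of fourth order, so the source in the transport equation contains $\Delta^2y$ and is a priori only a distribution. Free boundaries of fourth-order problems with a given obstacle or given Cauchy data are studied in [2, 6, 17]. The use of conformal maps for planar free boundaries goes back to work such as [18, 21].

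Section 2 fixes the setting. Section 3 treats transversal rays in any dimension, section 4 contains the planar theory, and section 5 constructs the examples. The appendix proves a local energy estimate.

## 2. First-order optimality and rays

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain and let $\alpha>0$. Consider

$$
\text{(P)}\qquad
\begin{cases}
\text{minimize } \frac12|y-y_d|^2_{L^2(\Omega)}+\frac\alpha2|u-u_d|^2_{L^2(\Omega)}\\
\text{subject to } -\Delta y=u \text{ in }\Omega,\quad y=0\text{ on }\partial\Omega,\quad \underline\varphi\le u\le\bar\varphi,\quad |\nabla y|\le1 .
\end{cases}
$$

Any positive constant gradient bound reduces to this one by scaling. We assume:

(H1) $y_d,u_d\in C^\infty(\bar\Omega)$ and $\underline\varphi,\bar\varphi\in L^\infty(\Omega)$.

(H2) Some control between the bounds has a state with $|\nabla y|<1$ on $\bar\Omega$.

Then (P) has a unique solution $(y,u)$, and $y\in W^{2,r}(\Omega)$ for all $r<\infty$. In particular $y\in C^1(\bar\Omega)$. Set

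$$\mathcal A=\{x\in\bar\Omega:|\nabla y(x)|=1\},\qquad \mathcal I=\Omega\setminus\mathcal A,\qquad \Gamma=\Omega\cap\partial\mathcal A .$$

Fix $r>d$. By [8] and [14, Theorem 2.1] there are $p,\mu\in L^{r'}(\Omega)$ and a finite measure $\lambda\ge0$, concentrated on $\mathcal A$, such that

$$
-\int_\Omega p\,\Delta\zeta+\alpha\int\nabla y\cdot\nabla\zeta\,d\lambda=\int_\Omega(y_d-y)\zeta,\qquad \alpha(u-u_d)-p+\mu=0 \tag{2.1}
$$

for all $\zeta\in W^{2,r}(\Omega)\cap W_0^{1,r}(\Omega)$. Here $\mu$ is the multiplier of the control bounds, and the gradient multiplier has been written as $\alpha\lambda$. By convexity these conditions are also sufficient. We work in a set $O$ with the following property:

(H3) $O\subset\Omega$ is open and $\underline\varphi<u<\bar\varphi$ a.e. in $O$.

Since $\mu=0$ in $O$, (2.1) gives

$$
\Delta^2y-\operatorname{div}(\lambda\nabla y)=f\quad\text{in }O,\qquad f:=\alpha^{-1}(y_d-y)-\Delta u_d . \tag{2.2}
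$$

Throughout we abbreviate

$$e=\nabla y,\qquad v=\Delta y=-u\in L^\infty(\Omega),\qquad z=\tfrac12(1-|\nabla y|^2).$$

By Proposition A.1,

$$
v\in H^1_{loc}(O),\qquad y\in H^3_{loc}(O),\qquad z\in H^2_{loc}(O). \tag{2.3}
$$

Moreover, $y$ is smooth in $\mathcal I\cap O$ by (2.2).

In the interior $\mathcal A^\circ$ of the active set, $y$ increases at unit speed along every integral curve of $e$. As $y$ is locally 1-Lipschitz, these curves are straight and $e$ is constant on them. A maximal open segment of this kind in $\mathcal A^\circ$ is called a *ray*. Near a point of a ray, $y$ lies between two distance cones whose vertices are on the ray on either side of that point. Hence $e$ is locally Lipschitz continuous in $\mathcal A^\circ$.

We call $\mathcal A$ *smooth* near a point of $\Gamma$ if it is locally the closed region on one side of a $C^\infty$ graph. The unit normal pointing into $\mathcal I$ is $n$, surface measure is $d\sigma$, and

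$$\omega=e\cdot n\quad\text{on }\Gamma .$$

Such a boundary point is *transversal* if $\omega\ne0$, and *tangential* otherwise.

## 3. Transversal rays in arbitrary dimension

### 3.1. Regularity of the state on the inactive side

The key observation is that the slack $z$ solves a clamped plate problem in $\mathcal I$ in which $\lambda$ does not appear.

PROPOSITION 3.1. *Let* (H1)–(H3) *hold and let $\mathcal A$ be smooth near $x_0\in\Gamma\cap O$. If $\omega(x_0)\neq0$, or if $d=2$, then $y|_{\mathcal I}$ is $C^\infty$ up to $\Gamma$ near $x_0$.*

*Proof.* In $\mathcal I\cap O$ we have $\Delta v=f$ and

$$\Delta z=-|D^2y|^2-e\cdot\nabla v. \tag{3.1}$$

Applying $\Delta$ once more and collecting divergences gives

$$
\Delta^2z=\operatorname{div}\operatorname{div}Q-\operatorname{div}(fe),\qquad Q=\big(\tfrac32v^2-|D^2y|^2\big)\operatorname{id}-2vD^2y . \tag{3.2}
$$

Since $z\in H^2_{loc}(O)$ vanishes on $\mathcal A$, also $z=\partial_nz=0$ on $\Gamma$.

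We show by induction on $k\ge3$ that $y\in W^{k,q}(\mathcal I)$ for all $1<q<2$, locally near every point satisfying the hypotheses. The case $k=3$ is (2.3).

Suppose the claim holds for $k$. As $D^2y\in L^r$ for all finite $r$, the Gagliardo–Nirenberg inequalities give

$$D^{i+2}y\otimes D^{j+2}y\in L^q\quad\text{for } i+j\le k-2,\ q<2. \tag{3.3}$$

The right-hand side of (3.2) is therefore in $W^{k-4,q}$. Regularity for the Dirichlet problem of $\Delta^2$ (see [1] and [13, Chapter 2]) yields $z\in W^{k,q}$.

Put $b=e(x_0)$. The boundary operators $b\cdot\nabla$ and $\partial_n(b\cdot\nabla)$ satisfy the complementing condition for $\Delta^2$ near $x_0$. Indeed, let $t$ be the normal coordinate and $\xi\neq0$ a tangential frequency. On the space of decaying solutions $(c_0+c_1t)\exp(i\xi\cdot x-|\xi|t)$, the operator $b\cdot\nabla$ is triangular with diagonal entry

$$i\,b\cdot\xi-(b\cdot n)|\xi| .$$

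This is nonzero if $b\cdot n\ne0$, and it is always nonzero for $d=2$. Thus $b\cdot\nabla$ is invertible on that space, whose elements are determined by their Dirichlet data.

By [1, section 15], smooth functions $Y$ supported in a fixed small ball about $x_0$ satisfy

$$
|Y|_{W^{k+1,q}(\mathcal I)}\le C\big(|\Delta^2Y|_{W^{k-3,q}(\mathcal I)}+|b\cdot\nabla Y|_{W^{k,q}(\mathcal I)}+|Y|_{L^q(\mathcal I)}\big).
$$

Take $Y=\eta y_\varepsilon$, where $\eta$ is a cutoff function and the index $\varepsilon$ denotes evaluation at $x+\varepsilon n(x_0)$. On the right, only the derivatives of order $k$ of $b\cdot\nabla Y$ are not yet known to be bounded in $L^q$. Leibniz' rule and (3.3) show that

$$
D^k(b\cdot\nabla Y)=(b-\nabla y_\varepsilon)\cdot\nabla D^kY-\eta D^kz_\varepsilon+(\text{terms bounded in }L^q).
$$

If $\varepsilon$ and the support of $\eta$ are small, the first term can be absorbed, since $\nabla y$ is continuous. Letting $\varepsilon\to0$ gives $y\in W^{k+1,q}$ near $x_0$. $\square$

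### 3.2. Propagation along rays

We write $F=\partial_nv|_{\mathcal I}-\partial_nv|_{\mathcal A}$ for the jump of the normal derivative of $v$ across $\Gamma$.

THEOREM 3.1. *Let* (H1)–(H3) *hold, let $\mathcal A$ be smooth near $x_0\in\Gamma\cap O$, and let $\omega(x_0)\ne0$. Then $x_0$ is an end of a ray $R$. If $R\subset O$, then in a neighborhood of $R\cup\{x_0\}$ the measure $\lambda$ is absolutely continuous, its density and $y$ are $C^\infty$ on $\mathcal A$ up to $\Gamma$, and*

$$
e\cdot\nabla\lambda+v\lambda=\Delta v-f\ \text{ in }\mathcal A^\circ,\qquad F=-\lambda\omega,\quad \lambda\omega^2=\Delta z|_{\mathcal I}\ \text{ on }\Gamma. \tag{3.4}
$$

*Proof.* After changing the signs of $y$ and $f$ we may assume $\omega(x_0)<0$. By Proposition 3.1 the map

$$X(\sigma,s)=\sigma+s\,e(\sigma),\qquad \sigma\in\Gamma\text{ near }x_0,$$

is smooth, and it is a diffeomorphism near $(x_0,0)$.

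If $x\in\mathcal A^\circ$ is close to $x_0$, its ray, followed backwards, reaches $\Gamma$ at a nearby point $\sigma$. By continuity $e(\sigma)=e(x)$. Hence the segments $X(\sigma,\cdot)$, $s>0$, are rays for as long as they stay in $\mathcal A^\circ$, and $y(X(\sigma,s))=y(\sigma)+s$ on them.

In $\mathcal A^\circ$ the map $X$ is continued by the flow of the locally Lipschitz field $e$, so it is locally bi-Lipschitz. Being smooth, it is a diffeomorphism near $\{x_0\}\times[0,s_1]$ for every $s_1$ smaller than the length of $R$. This proves the smoothness of $y|_{\mathcal A}$.

By (2.3), $D^2y$ does not jump across $\Gamma$. Therefore (2.2) becomes

$$
\operatorname{div}(\lambda e)=(\Delta v-f)1_{\mathcal A^\circ}+F\,d\sigma . \tag{3.5}
$$

In the coordinates $(\sigma,s)$ we have $e=\partial_s$ on the support of $\lambda$, and $\lambda=0$ for $s<0$. The right-hand side of (3.5) consists of a smooth function on $\{s\ge0\}$ and a smooth multiple of $\delta(s)$. Integration in $s$ shows that $\lambda$ has a smooth density on $\{s\geq0\}$ and gives the first two identities in (3.4).

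Finally, (3.1) holds on both sides of $\Gamma$, $z=0$ in $\mathcal A$, and $\nabla v$ jumps by $Fn$. Hence $\Delta z|_{\mathcal I}=-F\omega=\lambda\omega^2$. $\square$

COROLLARY 3.1. *Let* (H1)–(H3) *hold and let $\mathcal A\subset O$ be smooth. Then $\lambda$ is a $C^\infty$ function on an open subset of $\mathcal A^\circ$ of full Lebesgue measure. If $\mathcal A$ is convex, this subset is all of $\mathcal A^\circ$.*

*Proof.* In the convex case every ray is transversal. In general, let $T$ be the union of the rays with two tangential ends. The points of $T$ within distance $\varepsilon$ of the initial point of their ray lie within $C\varepsilon^2$ of $\Gamma$. They therefore form a set of volume $O(\varepsilon^2)$. The set $T$ is covered by $O(1/\varepsilon)$ images of this set under the flow of $e$, whose divergence $v$ is bounded. Hence $|T|=0$. $\square$

## 4. The planar case

In this section $d=2$.

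### 4.1. Lipschitz free boundaries

An end of a ray $R$ is called *Lipschitz transversal* if, near that end, $\mathcal A$ is the closed region on one side of a Lipschitz graph over the line perpendicular to $R$. If $\mathcal A$ is convex, all ends have this property.

THEOREM 4.1. *Let $d=2$, let* (H1)–(H3) *hold, and let $R$ be a ray with $\bar R\subset O$ whose two ends are Lipschitz transversal.*

(i) *In a neighborhood of $\bar R$, $\lambda$ has a density in $L^r$ for some $r>2$.*

(ii) *If, in addition, $\lambda\ge c>0$ a.e. on $\mathcal A$ near both ends, then $\mathcal A$ is smooth near both ends, and $\lambda$ is $C^\infty$ on $\mathcal A$ near $\bar R$.*

We use two facts about an $H^1$-function with bounded Laplacian near a Lipschitz boundary. If its trace is in $H^1$, then its normal derivative is locally in $L^2$ [19, Theorem 4.24]. If its trace is Lipschitz continuous, then its normal derivative is locally in $L^r$ for some $r>2$ [10, 16].

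*Proof. Step 1: ray coordinates.* Let $\ell(t)$ parametrize by arc length the level curve of $y$ through a point $\ell(0)\in R$. Define $\kappa$ by $(e\circ\ell)'=\kappa\ell'$ and put

$$X(s,t)=\ell(t)+s\,e(\ell(t)),\qquad J=1+s\kappa(t).$$

Near $s=0$ the map $X$ is bi-Lipschitz, the Euclidean metric is $ds^2+J^2dt^2$, and $v=\kappa/J$. Since $v\in H^1$, we get $\kappa\in H^1$, and so $X$ is $C^1$.

The formula $v=\kappa/J$ persists along $R$ as long as $J>0$. Since $v$ is bounded, $J>0$ on all of $\bar R$. Thus $X$ is a $C^1$-diffeomorphism from a thin rectangle onto a neighborhood of $\bar R$. In this rectangle

$$\mathcal A=\{a(t)\le s\le b(t)\}$$

with Lipschitz functions $a$ and $b$.

*Step 2: an equation for $\kappa$.* The trace $\kappa/J$ of $v$ on $\Gamma$ is in $H^1$. Hence $N=\partial_nv|_{\mathcal I}$ is in $L^2$. For compactly supported $C^1$ test functions, (2.2) reads

$$\int e\cdot\nabla\zeta\,d\lambda=\int_{\mathcal A}(\nabla v\cdot\nabla\zeta+f\zeta)-\int_\Gamma N\zeta\,d\sigma .$$

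Choose $\zeta$ to depend only on $t$ near $\mathcal A$. The left-hand side vanishes. With $\partial_tv=\kappa'/J^2$ we find

$$
(M\kappa')'=\int_a^b fJ\,ds-N_a-N_b,\qquad M=\int_a^bJ^{-3}\,ds, \tag{4.1}
$$

where $N_a$ and $N_b$ are the values of $N\,d\sigma/dt$ at the two ends.

As $M$ is positive and in $H^1$, it follows that $\kappa\in H^2$. The trace of $v$ is then Lipschitz continuous, so $N\in L^r$ for some $r>2$. Now (4.1) gives $\kappa\in W^{2,r}$.

Extend $y|_{\mathcal A}$ to the whole rectangle by $\tilde y=y(\ell(0))+s$. Then $\tilde y\in W^{4,r}$ and $\Delta\tilde y=\kappa/J$. Consequently (3.5) holds with $\Delta v|_{\mathcal A^\circ}=\Delta^2\tilde y\in L^r$ and $F=N-\partial_n\Delta\tilde y\in L^r(\Gamma)$. Integration in $s$ proves (i). It also shows that $\lambda$ is continuous along almost every ray, with $F=-\lambda\omega$ at its ends.

*Step 3: a conformal parametrization.* From now on assume the hypothesis of (ii), so that $|F|\ge c'>0$. The function $w=y-\tilde y\in H^3$ vanishes on $\mathcal A$ and satisfies

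$$\Delta^2w=g1_{\mathcal I}+F\,d\sigma,\qquad g=f-\Delta^2\tilde y\in L^r .$$

Identify $x$ with $x_1+ix_2$ and set

$$h_0=\Delta w,\qquad h_1=\bar x\,\Delta w-2(\partial_1-i\partial_2)w .$$

Both functions are in $H^1$ and vanish on $\mathcal A$. The product rule gives $\Delta h_1=\bar x\,\Delta h_0$ in the sense of distributions, also across $\Gamma$.

Fix one end and extend the Lipschitz graph there to a global one. Let $\chi$ map the half-plane $\{\xi_2>0\}$ conformally onto its inactive side, with $\chi(\infty)=\infty$ and with $\chi(0)$ the chosen end. Up to a rotation, $|\arg\chi'|$ is bounded by a constant smaller than $\pi/2$. Hence $\chi'$ is the Poisson integral of its boundary values, and

$$\chi',\ 1/\chi'\in L^{q_0}_{loc}(\mathbb R)\quad\text{for some }q_0>1; \tag{4.2}$$

see [16]. The following statements are local near $\xi=0$.

Put $U_j=h_j\circ\chi$ and $G=(g\circ\chi)|\chi'|^2$. Conformal invariance of the weak formulations gives $\Delta U_0=G$ and $\Delta U_1=\bar\chi G$. On the real axis it gives

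$$
U_0=U_1=0,\qquad \partial_2U_0=(F\circ\chi)|\chi'|,\qquad \partial_2U_1=\bar\chi\,\partial_2U_0 . \tag{4.3}
$$

In particular $|\chi'|\le C|\partial_2U_0|$ on the axis.

We claim that $\chi'$ is bounded. Suppose $\chi'\in L^q$ on the axis for some $q>1$. Its Poisson integral is then in $L^{2q}$ with respect to area. Since $(g\circ\chi)|\chi'|^{2/r}\in L^r$, Hölder's inequality gives $G\in L^{q_1}$, where

$$1-1/q_1=(1-1/r)(1-1/q).$$

Thus $U_0\in W^{2,q_1}$. If $q_1<2$, the trace theorem and (4.3) give $\chi'\in L^{q_2}$ on the axis, where

$$1-1/q_2=2(1-1/r)(1-1/q).$$

If $q_1=2$, any finite $q_2$ is admissible. Because $2(1-1/r)>1$, finitely many repetitions lead to $q_1>2$. Then $\nabla U_0$ is bounded, which proves the claim. It follows that $G\in L^r$ and

$$U_0,U_1\in W^{2,r}\subset C^{1,\beta},\qquad \beta=1-2/r .$$

*Step 4: the free boundary is $C^{1,\beta}$.* The function $W=\partial_1U_1-\bar\chi\,\partial_1U_0$ is in $W^{1,r}$ and vanishes on the axis. The derivatives of $G$ cancel in its Laplacian:

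$$
\Delta W=G\,\partial_1\bar\chi-2\nabla\bar\chi\cdot\nabla\partial_1U_0 . \tag{4.4}
$$

Hence $W\in W^{2,r}$. Moreover

$$\partial_2W=\partial_1(\partial_2U_1-\bar\chi\,\partial_2U_0)+\partial_1\bar\chi\,\partial_2U_0-\partial_2\bar\chi\,\partial_1U_0 .$$

Let $\xi_2\to0$. By (4.3), the first and last terms tend to zero as distributions in $\xi_1$. Therefore

$$
\partial_2W=\partial_1\bar\chi\;\partial_2U_0\quad\text{on the axis}. \tag{4.5}
$$

We need the following nondegeneracy statement. Suppose $U\in W^{2,r}$ vanishes on the axis and satisfies

$$
|\chi'|\le C|\partial_2U|\ \text{ on the axis},\qquad |\Delta U|_{L^r(B_\rho^+)}\le C\sup_{B_\rho^+}|\chi'| \tag{4.6}
$$

for all small half-disks $B_\rho^+$ centered at $0$. Then $\partial_2U(0)\ne0$.

To see this, assume $\partial_2U(0)=0$ and $\chi'=O(|\xi|^\tau)$, which is true for $\tau=0$. On the axis, $\partial_2U$ is a smooth function minus the integral of $\Delta U$ against the Poisson kernel. Hölder's inequality on dyadic annuli gives

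$$\partial_2U(\xi_1,0)=O(|\xi_1|^{\tau'})\quad\text{whenever }\tau'\le\tau+\beta,\ \tau'<1 .$$

By (4.6) and the Poisson representation, $\chi'=O(|\xi|^{\tau'})$. Iterating, we reach every exponent below one. This contradicts (4.2).

The statement applies to $U=U_0$, so $\partial_2U_0(0)\neq0$. By (4.4) and (4.5) it then applies to $U=W$. Thus $\partial_1\bar\chi=\partial_2W/\partial_2U_0$ is $C^{0,\beta}$ and nonzero on the axis near $0$. Hence $\chi$ and $\Gamma$ are $C^{1,\beta}$. The same holds at the other end.

*Step 5: induction.* Fix a smaller $t$-interval on which $\chi'$ and $\partial_2U_0$ do not vanish at either end. Suppose that $\kappa$, and $\chi$ at both ends, are locally $C^{k,\beta}$ there. We know this for $k=1$.

Then $a$, $b$, $M$, and the traces of $y$ and $v$ are $C^{k,\beta}$. Schauder theory for $\Delta y=v$, $\Delta v=f$ gives $y,v\in C^{k,\beta}$ up to the boundary of $\mathcal I$. Hence $N\in C^{k-1,\beta}$, and (4.1) yields $\kappa\in C^{k+1,\beta}$.

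It follows that $g,G\in C^{k-1,\beta}$, so $U_0\in C^{k+1,\beta}$. By (4.4), $W\in C^{k+1,\beta}$. By (4.5), $\partial_1\bar\chi\in C^{k,\beta}$ on the axis, and thus $\chi\in C^{k+1,\beta}$. This closes the induction, and Theorem 3.1 completes the proof. $\square$

### 4.2. Tangential rays

We now describe the whole multiplier, including its behavior at tangential points.

THEOREM 4.2. *Let $d=2$, let* (H1)–(H3) *hold, and let $\mathcal A\subset O$ be smooth. Assume that the curvature of $\Gamma$ vanishes to order at most $m<\infty$ at every point.*

(i) *The control is Lipschitz continuous near $\mathcal A$. The multiplier $\lambda$ is unique and absolutely continuous. Its density is smooth on $\mathcal A$ outside finitely many segments and points, and*

$$\lambda\in L^r(\Omega)\quad\text{for all }1\le r<1+\frac1{m+1}.$$

(ii) *If $m\le1$, and the tangent line at each zero of the curvature is nowhere else tangent to $\Gamma$, then $\lambda\in L^\infty(\Omega)$.*

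The conditions in (ii) hold for generic smooth curves, and in particular whenever the curvature has no zeros.

*Proof. Step 1: geometry.* By Proposition 3.1, $y|_{\mathcal I}$ is smooth up to all of $\Gamma$. Let $\nu=e^\perp$. From $\nabla z=0$ on $\Gamma$ we get $D^2y\,e=0$, that is, $D^2y=v\,\nu\otimes\nu$. Thus the derivative of $e$ along $\Gamma$ has length $|v\omega|$.

At a tangential point choose coordinates in which

$$\mathcal A=\{x_2\le h(x_1)\},\qquad h(\sigma)=c\,\sigma^{j+1}+O(\sigma^{j+2}),\qquad c\ne0,\quad 1\le j\le m+1 .$$

The slope $\theta(\sigma)$ of $e$ at $(\sigma,h(\sigma))$ satisfies $\theta(0)=0$ and $|\theta'|\le C|h'-\theta|$. Hence $\theta=O(\sigma^{j+1})$, and $\omega$ vanishes to order exactly $j$. In particular there are finitely many tangential points.

For small $\delta$ and $0<|\sigma|\ll\delta$, the line through $(\sigma,h(\sigma))$ with slope $\theta(\sigma)$ has height $h(\sigma)(1+O(\delta))$ on $|x_1|\le\delta$. It can meet the graph only where $|x_1|$ is comparable to $|\sigma|$, and there $|h'|\gg|\theta(\sigma)|$. This leaves three cases.

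- *Convex point* ($j$ odd, $c<0$). Nearby rays are short and join boundary points on opposite sides of the origin.
- *Concave point* ($j$ odd, $c>0$). Both halves of the tangent line lie on rays. The rays just above them end near the origin and extend to $|x_1|=\delta$. Those just below pass the origin without meeting $\Gamma$.
- *Inflection point* ($j$ even). One half of the tangent line lies on a ray. The rays ending near the origin extend to $|x_1|=\delta$ and fill both sides of it.

Let $S$ consist of the tangential points and the closures of the finitely many rays ending at them. Theorem 3.1 applies on $\mathcal A\setminus S$.

*Step 2: equations along rays.* On $\mathcal A\setminus S$ write $\partial_s=e\cdot\nabla$, $v_1=\nu\cdot\nabla v$, and $v_2=\nu\cdot\nabla v_1$. Differentiating $v=\kappa/J$ in ray coordinates gives

$$
\partial_sv=-v^2,\qquad \partial_sv_1=-3vv_1,\qquad \partial_sv_2=-4vv_2-3v_1^2,\qquad \Delta v=v_2+v^3 . \tag{4.7}
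$$

Place $s=0$ at any point of the closure of a ray. The factor $J(s)=\exp\int_0^sv$ is bounded above and away from zero, uniformly over all rays. From (3.4) and (4.7),

$$
J(s)\lambda(s)=\lambda(0)+v_2(0)\int_0^sJ^{-3}+O\big(1+v_1(0)^2\big). \tag{4.8}
$$

If $s=0$ lies on $\Gamma$, the area element is $J|\omega|\,d\sigma\,ds$.

The function $Z=\Delta z|_{\mathcal I}$ is smooth on $\Gamma$, and it is nonnegative by (3.4). Let $\tau$ be the unit tangent. At transversal points,

$$
\lambda=\frac Z{\omega^2},\quad F=-\frac Z\omega,\quad v_1=\nu\cdot\nabla v|_{\mathcal I}-F\,\nu\cdot n,\quad (\nu\cdot\tau)\,v_2=\partial_\tau v_1+3(e\cdot\tau)vv_1, \tag{4.9}
$$

where $|\nu\cdot\tau|=|\omega|$.

*Step 3: $F$ is smooth on $\Gamma$.* Otherwise, at some tangential point, $F=\sigma^{-i}F_0(\sigma)$ with $F_0$ smooth, $F_0(0)\ne0$, and $1\le i\le j$. Since $Z\ge0$, the number $j-i$ is even. By (4.9), $v_1$ has a pole of the same order $i$.

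At a convex point $i$ is odd. Then $v_1$ has opposite signs at the two ends of a short ray, contrary to (4.7).

In the other two cases, (4.9) gives on $\Gamma$

$$|v_2|\ge c|\sigma|^{-i-j-1},\qquad \lambda+v_1^2=O(|\sigma|^{-i-j}).$$

By (4.8), $\lambda\ge c|\sigma|^{-i-j-1}$ on the part $\delta/4\le|s|\le\delta/2$ of the corresponding ray. The mass of $\lambda$ is then at least $c\int|\sigma|^{-i-1}d\sigma=\infty$, which is impossible.

Hence $F$ and $v_1|_\Gamma$ are smooth. By (4.7), $\nabla v=-v^2e+v_1\nu$ is bounded on $\mathcal A\setminus S$. Together with (2.3), this shows that $u=-v$ is Lipschitz continuous near $\mathcal A$.

Further, (4.7)–(4.9) give

$$\lambda+|v_2|\le C/|\omega(\sigma)|$$

along the ray starting at $\sigma\in\Gamma$. Thus $v_2$ is integrable on $\mathcal A\setminus S$, and

$$\int_{\mathcal A\setminus S}\lambda^r\le C\int_\Gamma|\omega|^{1-r}d\sigma<\infty\quad\text{if }(m+1)(r-1)<1 .$$

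*Step 4: $\lambda(S)=0$.* We first show that $v_1$ is continuous across the rays in $S$. Extend such a ray through concave points as far as possible. The resulting segment starts at a transversal point or at an inflection point.

Near that starting point, $v_1$ is continuous across the segment. Indeed, on both sides it is obtained by (4.7) from the continuous function $v_1|_\Gamma$. By (4.7), continuity propagates up to the next concave point. It also passes that point: the limit from below is continued by the rays that pass by, and the limit from above is continued because $v_1|_\Gamma$ is continuous. Finitely many repetitions cover the segment.

So $\nabla v|_{\mathcal A}$ is bounded, is continuous away from finitely many points, and has integrable divergence off $S$. Hence the distribution $\Delta v-f$ equals

$$(v_2+v^3-f)1_{\mathcal A\setminus S}+F\,d\sigma .$$

Integrating (3.4) along the rays outside $S$ shows that this measure is also $\operatorname{div}(1_{\mathcal A\setminus S}\lambda e)$. By (2.2), $\operatorname{div}(1_S\lambda e)=0$. Testing with a function that equals $y$ near $\mathcal A$ gives $\lambda(S)=0$. As (3.4) determines $\lambda$ on $\mathcal A\setminus S$ from $y$, the multiplier is unique. This proves (i).

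*Step 5: boundedness.* Under the hypotheses of (ii), $j\le2$.

If $j=1$, then $Z=-F\omega$ vanishes at the tangential point. Since $Z\ge0$, we have $Z=O(\sigma^2)$, and $\lambda|_\Gamma$ is bounded nearby.

If $j=2$, the other end of the tangent ray is transversal. By Theorem 3.1, $\lambda$ and $v_2$ are bounded on a cross section of that ray. By (4.8), $\lambda$ is bounded on the neighboring rays up to their ends.

Thus $\lambda$ is bounded on $\Gamma\setminus S$. The integral in (4.8) is monotone in $s$. Therefore, on each ray, $\lambda$ is at most $C(1+\lambda_-+\lambda_+)$, where $\lambda_\pm$ are its values at the ends. This proves (ii). $\square$

### 4.3. Moreau–Yosida regularization

As in [14], replace the gradient constraint by the penalty $\frac\gamma2|(|\nabla y|-1)^+|^2_{L^2(\Omega)}$. Let $(y_\gamma,u_\gamma)$ be the solution, and set $\lambda_\gamma=\frac\gamma\alpha(|\nabla y_\gamma|-1)^+$.

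COROLLARY 4.1. *Under the assumptions of Theorem* 4.2(ii), *$\lambda_\gamma\to\lambda$ strongly in $L^2(\Omega)$ and $|u_\gamma-u|_{L^2(\Omega)}=o(\gamma^{-1/2})$ as $\gamma\to\infty$.*

*Proof.* Subtract the two optimality systems and test with $y_\gamma-y$. The tracking term and the control multipliers have favorable signs, so

$$
|u_\gamma-u|_{L^2}^2\le\int_\Omega\Big(\lambda e-\lambda_\gamma\frac{\nabla y_\gamma}{|\nabla y_\gamma|}\Big)\cdot(\nabla y_\gamma-e)\le\frac\alpha\gamma(\lambda-\lambda_\gamma,\lambda_\gamma)_{L^2}.
$$

Hence $|\lambda_\gamma|_{L^2}\le|\lambda|_{L^2}$. Every weak accumulation point of $\lambda_\gamma$ is a multiplier [14, section 2], and therefore equals $\lambda$. The norm bound makes the convergence strong. The displayed inequality then gives the rate. $\square$

## 5. Singular multipliers on smooth active sets

Let $d\ge2$. Let $K\subset\mathbb R^d$ be the closure of a bounded smooth domain such that $(x_1,x')\in K$ implies $[-|x_1|,|x_1|]\times\{x'\}\subset K$. Define a measure $\Lambda_K\geq0$ on $K$ by

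$$
\int\zeta\,d\Lambda_K=\int_{\partial K\cap\{x_1>0\}}x_1\int_{-x_1}^{x_1}\zeta(s,x')\,ds\,d\sigma(x).
$$

By symmetry,

$$\partial_1\Lambda_K=-x_1\,d\sigma|_{\partial K}. \tag{5.1}$$

THEOREM 5.1. *Let $0\in\Omega$, $\alpha>0$, and $K$ be as above. For every sufficiently small $\rho>0$ there are $y_d\in C_c^\infty(\Omega)$ and constant control bounds such that, with $u_d=0$,* (H1)–(H3) *hold with $O=\Omega$, the active set is $\rho K$, and the unique multiplier is a positive multiple of $\Lambda_{\rho K}$.*

*Proof.* Let $\delta(x)$ be the distance to $K$. For $x\notin K$ close to $K$, let $\sigma(x)\in\partial K$ be the nearest point.

For a parameter $\vartheta\in[0,1]$, solve $(\Delta^2+\vartheta)w_0=0$ as a formal power series in $\delta$, starting with

$$w_0=-\tfrac16\sigma_1\delta^3+O(\delta^4).$$

The higher coefficients are determined recursively. Borel's lemma gives a function $w_0$ on a closed exterior collar, smooth in $(x,\vartheta)$, for which $(\Delta^2+\vartheta)w_0$ vanishes to infinite order on $\partial K$. Extend $w_0$ by zero to $K$. By (5.1),

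$$(\Delta^2+\vartheta)w_0-\partial_1\Lambda_K\in C^\infty\quad\text{near }K. \tag{5.2}$$

All constants below are independent of $\vartheta$. We have

$$-\partial_1w_0=\tfrac12\sigma_1n_1\delta^2+\big(\tfrac16+O(|n_1|)\big)\delta^3+O(\delta^4).$$

On $\partial K$ the shape of $K$ gives $\sigma_1n_1\ge0$, and $\sigma_1=0$ implies $n_1=0$. Where $|n_1|$ is small, the second term is at least $\delta^3/12$. Elsewhere, the first term is at least $c\delta^2$. Thus, for some $\delta_0>0$,

$$-\partial_1w_0\ge c\,\delta^3,\qquad|\nabla w_0|^2\le C\delta^4\qquad\text{for }0<\delta\le2\delta_0 . \tag{5.3}$$

Multiply $w_0$ by a cutoff function that equals one for $\delta\le\delta_0$ and zero for $\delta\geq2\delta_0$, and call the result $\hat w_0$. Let $\phi$ be smooth and nondecreasing, with $\phi=0$ on $[0,\delta_0/2]$ and $\phi=1$ on $[\delta_0,\infty)$. Put

$$w_1(x)=-\int_0^{x_1}\phi(\delta(s,x'))\,ds .$$

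The distance $\delta(s,x')$ is nondecreasing in $|s|$, we have $(\phi')^2\le C\phi$, and $\nabla(\phi\circ\delta)$ has compact support. Hence $|\nabla w_1|^2\le C\phi(\delta)$ on $\mathbb R^d$.

For $y_0=x_1+\varepsilon^2\hat w_0+\varepsilon w_1$ with $\varepsilon>0$ small, we obtain

$$1-|\nabla y_0|^2\ge\big(-2\varepsilon^2\partial_1\hat w_0-2\varepsilon^4|\nabla\hat w_0|^2\big)+\varepsilon\phi(\delta).$$

By (5.3) the right-hand side is positive for $0<\delta\le\delta_0$. For $\delta\ge\delta_0$ it is at least $\varepsilon/2$.

Since $y_0$ grows at most linearly, there is a logarithmic cutoff function $0\le\eta\le1$ with compact support, equal to one for $\delta\le2\delta_0$, such that $|y_0\nabla\eta|\le\varepsilon/8$. Then $\eta y_0=x_1$ on $K$, and $|\nabla(\eta y_0)|<1$ outside $K$.

For small $\rho$ take $\vartheta=\rho^4/\alpha$ and $y(x)=\rho\,(\eta y_0)(x/\rho)$. This function has compact support in $\Omega$, bounded second derivatives, and active set $\rho K$. By (5.2), for a constant $c_\rho>0$,

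$$f_0:=\Delta^2y+\alpha^{-1}y-\operatorname{div}(c_\rho\Lambda_{\rho K}\nabla y)\in C_c^\infty(\Omega).$$

Set $y_d=\alpha f_0$ and $u=-\Delta y$, and choose constant bounds $\bar\varphi=-\underline\varphi>|u|_{L^\infty}$. Then (2.1) holds with $p=\alpha u$, $\mu=0$, and $\lambda=c_\rho\Lambda_{\rho K}$, so $(y,u)$ solves (P). The zero control verifies (H2). The difference of two multipliers has compact support and vanishing $x_1$-derivative, and hence is zero. $\square$

COROLLARY 5.1. *There are problems* (P) *with $C^\infty$ data, inactive control bounds, a smooth active set $\mathcal A\subset\Omega$, and a unique multiplier, of each of the following kinds.*

(i) *For $d=2$ and any given odd $m$, Theorem* 4.2(i) *applies, but $\lambda\notin L^{1+1/(m+1)}_{loc}(\mathcal A^\circ)$. In particular $\lambda\notin L^2_{loc}(\mathcal A^\circ)$.*

(ii) *For any $d\ge2$, $\lambda$ gives positive mass to a piece of a hypersurface in $\mathcal A^\circ$.*

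(iii) *For any $d\ge2$, $\lambda$ has a nonzero singular part of Cantor type in $\mathcal A^\circ$.*

*Proof.* First let $d=2$. Choose $K$ so that its boundary contains a shoulder

$$x_2=5-h(x_1),\qquad 1\le x_1\le3,$$

where $h$ is smooth and nondecreasing, $|h|\le1$, and $h'>0$ near the end points. The rectangle $|x_1|<1$, $5-h(3)<x_2<5-h(1)$ lies in the interior of $K$. On it, $\Lambda_K$ is the product of $dx_1$ with the image of the measure $s\sqrt{1+h'(s)^2}\,ds$ under $s\mapsto5-h(s)$.

For (i), take $h(s)=(s-2)^{m+2}$, and complete the two symmetric shoulders to a curve whose other zeros of curvature are simple. The density is comparable to $|x_2-5|^{-(m+1)/(m+2)}$.

For (ii), let $h$ be constant on a subinterval. The image measure then has an atom.

For (iii), let $h'$ vanish exactly on a Cantor set $E$ of positive length. Then $h$ is strictly increasing, so the image measure has no atoms. It gives positive mass to the null set $5-h(E)$.

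For $d\geq3$, choose the planar set symmetric in $x_2$ as well and rotate it about the $x_1$-axis. In all cases Theorem 5.1 applies. $\square$

## Appendix A. Auxiliary result

The following estimate adapts the difference quotient argument used by Frehse [12] for the biharmonic obstacle problem.

PROPOSITION A.1. *Under* (H1)–(H3), *the inclusions* (2.3) *hold.*

*Proof.* Let $\rho\ge0$ be a radial mollifier with $\rho(0)>0$. By the mean value property, there is a compactly supported radial function $E\in W^{1,1}(\mathbb R^d)$ with $\Delta E=\rho-\delta_0$, where $\delta_0$ is the Dirac mass. With the usual $L^1$-preserving scaling, set

$$v_\varepsilon:=\varepsilon^{-2}(\rho_\varepsilon*y-y)=E_\varepsilon*v .$$

These functions are locally bounded, uniformly in $\varepsilon$. Since $|\nabla y|\le1$, they satisfy $e\cdot\nabla v_\varepsilon\le0$ on $\mathcal A$. Testing (2.2) with $\eta v_\varepsilon$, where $0\le\eta\in C_c^\infty(O)$, therefore gives

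$$\int v\,\big(\eta\,\Delta v_\varepsilon+2\nabla\eta\cdot\nabla v_\varepsilon+v_\varepsilon\Delta\eta\big)\ge-C .$$

The third term is bounded. Since $\nabla E$ is odd, the second term equals

$$\iint v(x)v(x')\big(\nabla\eta(x)-\nabla\eta(x')\big)\cdot\nabla E_\varepsilon(x-x')\,dx\,dx',$$

which is also bounded. The first term equals

$$
-\frac1{2\varepsilon^2}\iint\eta(x)\rho_\varepsilon(x-x')|v(x)-v(x')|^2\,dx\,dx'+\frac1{2\varepsilon^2}\int v^2(\rho_\varepsilon*\eta-\eta),
$$

and its last summand is bounded. Hence the double integral in this expression is $O(\varepsilon^2)$.

For a mollifier $\tilde\rho$ with $|\nabla\tilde\rho|\le C\rho$, the Cauchy–Schwarz inequality now bounds $\int\eta|\nabla(\tilde\rho_\varepsilon*v)|^2$ uniformly in $\varepsilon$. Thus $v\in H^1_{loc}(O)$, and $y\in H^3_{loc}(O)$ by elliptic regularity. Since $\nabla y\in L^\infty$ and $D^2y\in L^4$, also $z\in H^2_{loc}(O)$. $\square$
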